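\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}
\title{Sharp Hausdorff Dimensions of the Singular Boundary Points of Limiting Spectral Distributions of the Mar\v{c}enko-Pastur Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_\gamma$ be the limiting spectral distribution of $\bB_n+n^{-1}\bX_n^*\bA_n\bX_n$, where $\bX_n$ is $p\times n$, $p/n\to\gamma$, and the spectral measures of $\bA_n$ and $\bB_n$ tend to $\calA$ and $\calB$, with $\calA$ not concentrated at zero. \citet{li2024} proved that the density of $F_\gamma$ vanishes like a square root at a class of edges. We determine how far this can fail at the other boundary points of the support. Say that $x$ has order $\alpha$ if $F_\gamma([x-\rho,x+\rho])=\rho^{1+\alpha+o(1)}$. For every compactly supported $\calA$ and every $\gamma$, we construct one compactly supported $\calB$, with a continuous density and a bounded Stieltjes transform, such that for all $\alpha\in[1/3,1)$ the boundary points of order $\alpha$ form an uncountable set of Hausdorff dimension $(3\alpha-1)/2$. The same $\calB$ can be made to give dimension at least $2\alpha-1$ for all $\alpha\in[1/2,1)$ and all aspect ratios in a prescribed compact subinterval of $(0,\infty)$. Both values are optimal. For any $\calB$ and any $\calA$ with a finite second moment, the first is an upper bound for every aspect ratio, and the second is an upper bound for almost every aspect ratio.
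\\
\noindent{\bf Keywords}: Random Matrix Theory, Mar\v{c}enko-Pastur distribution, Stieltjes transform, multifractal spectrum.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bX_n$ be a $p\times n$ matrix whose entries are independent copies of a centered complex variable of variance one, and let $p/n\to\gamma\in(0,\infty)$. We are concerned with
\[
\bW_n=\bB_n+n^{-1}\bX_n^*\bA_n\bX_n
\]
under the following conditions.
\begin{itemize}
\item[\textbf{C1}] $\bA_n$ is real, diagonal and deterministic. Its spectral measure has a weak limit $\calA$, a probability measure different from the Dirac measure at $0$.
\item[\textbf{C2}] $\bB_n$ is Hermitian and independent of $\bX_n$. Almost surely, its spectral measure tends weakly to a non-random probability measure $\calB$.
\item[\textbf{C3}] $\int u^2d\calA(u)<\infty$.
\end{itemize}
Write $m_\mu(z)=\int(t-z)^{-1}d\mu(t)$ for the Stieltjes transform of a finite measure $\mu$, where $z$ lies in the upper half-plane $\Cp$. By \citet{mp1967} and \citet{sb1995}, the spectral measure of $\bW_n$ has an almost sure limit $F_\gamma$, and $m=m_{F_\gamma}$ is the only solution in $\Cp$ of
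\begin{equation}\label{eq:main}
m(z)=m_\calB\Big(z-\gamma\int\frac{u\,d\calA(u)}{1+um(z)}\Big),\qquad z\in\Cp .
\end{equation}

The behavior of $F_\gamma$ at the boundary of its support was studied by \citet{sc1995} for $\bB_n=0$ and by \citet{li2024} for general $\calB$. Li showed that $F_\gamma$ has a continuous density on the set $D$ of points near which $m_\calB$ is bounded, and described the support by means of
\begin{equation}\label{eq:x}
x_\gamma(h)=h+\gamma\int\frac{u\,d\calA(u)}{1+um_\calB(h)} .
\end{equation}
Theorem 5.1 of that paper gives a square-root law at the edges in $D$ that come from local extrema of $x_\gamma$ in a certain open subset of $\R\setminus\supp(\calB)$. There are at most countably many such edges, and Li points out that other boundary points can occur. This leaves open how the density behaves at those points and how many of them there can be.

Related questions have been considered in free probability, since $F_\gamma$ is the free convolution of $\calB$ with a compound free Poisson law. \citet{biane1997} found a cube-root bound at the zeros of the density of a free convolution with a semicircular law, and \citet{bwz2020} extended it, outside a finite set, to all freely infinitely divisible laws. \citet{hw2022} gave criteria for analyticity at a zero. Under regularity assumptions on the data, the zeros are square-root edges or cube-root cusps; see \citet{bes2020}, \citet{moreillon2022}, and \citet{aek2017} for a related equation. Other powers at an individual point appear in \citet{ls2016} and \citet{cklw2018}, and \citet{huang2015} constructed free convolution powers whose supports have infinitely many components. We know of no earlier example in which a given power occurs on a set of maximal Hausdorff dimension.

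The present work gives such examples. Consider the boundary points near which the density has size $|x-x_0|^{\alpha}$, in the sense defined in Section \ref{sec:prelim}. We show that the largest possible Hausdorff dimension of this set is
\[
\frac{3\alpha-1}{2}\quad\Big(\frac13\le\alpha<1\Big)\ \text{ for a given }\gamma,
\qquad
2\alpha-1\quad\Big(\frac12\le\alpha<1\Big)\ \text{ for almost every }\gamma .
\]
For any compactly supported $\calA$, a single $\calB$ with $D=\R$ attains the first value at a prescribed $\gamma$, and at least the second value throughout a prescribed compact interval of aspect ratios, for all these $\alpha$ at once. For instance, there can be uncountably many boundary points of order $1/3$, and those of order $1/2$ can fill a set of dimension $1/4$. Points of order $3/4$ can fill a set of dimension at least $1/2$ for every $\gamma\in[1/10,10]$. Hence the square-root law cannot be extended to all boundary points in $D$, even after discarding countably many points and a null set of aspect ratios.

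Section \ref{sec:prelim} reduces \eqref{eq:main} to the study of a single measure that does not depend on $\gamma$. Section \ref{sec:upper} proves the two upper bounds. Section \ref{sec:example} contains the construction, together with a version for sample covariance matrices. Standard tools are collected in Appendix \ref{app}.

\section{Preliminary results}\label{sec:prelim}

Conditions \textbf{C1}--\textbf{C3} are in force from now on. Only \eqref{eq:main} will be used, so the letters $n$ and $p$ are free for other purposes. The symbol $\dim$ denotes Hausdorff dimension. For $x\in\R$ put
\[
\ord_\gamma(x)=\liminf_{\rho\downarrow0}\frac{\log F_\gamma([x-\rho,x+\rho])}{\log\rho}-1,
\]
with the value $+\infty$ outside $\supp(F_\gamma)$. We say that $x$ \emph{has order} $\alpha$ if $\ord_\gamma(x)=\alpha$ and the lower limit is a limit. The order is $0$ where the density is positive and continuous, and $1/2$ at a square-root edge. For $\alpha>0$ define
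\[
E_\gamma(\alpha)=\{x\in\partial\supp(F_\gamma): x\text{ has order }\alpha\},
\qquad
S_\gamma(\alpha)=\{x\in\R: 0<\ord_\gamma(x)\le\alpha\}.
\]
Lower bounds will be proved for $E_\gamma(\alpha)$, and upper bounds for the larger set $S_\gamma(\alpha)$.

Let $\mu_j=\int u^jd\calA(u)$ for $j=1,2$. For $m\in\Cp$ set
\begin{equation}\label{eq:R}
R(m)=\int\frac{u^2m\,d\calA(u)}{1+um},\qquad\text{so that}\qquad
\Im R(m)=\Im m\int\frac{u^2d\calA(u)}{|1+um|^2}.
\end{equation}
The next reduction is also used by \citet{bwz2020} and \citet{hw2022}.

\begin{lemma}\label{lem:sigma}
There is a measure $\sigma$ of mass $\mu_2$ such that $R\circ m_\calB=m_\sigma$.
\end{lemma}
\begin{proof}
We have $|1+um|\ge\Im m/|m|$, so $R\circ m_\calB$ is a holomorphic self-map of $\Cp$. Since $-iym_\calB(iy)\to1$ as $y\to\infty$, the same inequality and dominated convergence give $-iyR(m_\calB(iy))\to\mu_2$. These properties characterize Stieltjes transforms of measures of mass $\mu_2$.
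\end{proof}

Put
\[
\Phi(h)=\int\frac{d\sigma(t)}{(t-h)^2},\qquad h\in\Cp\cup\R,
\]
where the value $+\infty$ is allowed for real $h$. On $\Cp$, \eqref{eq:x} becomes $x_\gamma(h)=h+\gamma\mu_1-\gamma m_\sigma(h)$, and therefore
\begin{equation}\label{eq:ImX}
x_\gamma'(h)=1-\gamma\Phi(h),\qquad
\Im x_\gamma(h)=\Im h\,\Big(1-\gamma\int\frac{d\sigma(t)}{|t-h|^2}\Big).
\end{equation}
By Theorem \ref{thm:biane}, $x_\gamma$ maps $\Omega_\gamma=\{h\in\Cp:\Im x_\gamma(h)>0\}$ conformally onto $\Cp$ and extends to a homeomorphism of the closures. A real $\xi$ belongs to $\partial\Omega_\gamma$ exactly when $\gamma\Phi(\xi)\le1$. Let $h_\gamma$ be the inverse homeomorphism. The argument of $m_\calB$ in \eqref{eq:main} lies in $\Cp$ and is sent to $z$ by $x_\gamma$. Hence
\begin{equation}\label{eq:sub}
m(z)=m_\calB(h_\gamma(z)),\qquad h_\gamma(z)=z-\gamma\mu_1+\gamma R(m(z)).
\end{equation}

\begin{lemma}\label{lem:compare}
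Let $x_0\in\R$. If $h_\gamma(x_0)\in\Cp$, then $x_0$ has order $0$. If $h_\gamma(x_0)$ is real and is not an atom of $\calB$, then $\Im m(z)\le C\,\Im h_\gamma(z)$ for some $C$ and all $z\in\Cp$ near $x_0$.
\end{lemma}
\begin{proof}
In the first case \eqref{eq:sub} shows that $F_\gamma$ has a positive continuous density near $x_0$. In the second case write $\xi=h_\gamma(x_0)$, $h=h_\gamma(z)$, $m=m(z)$, and
\[
P=\frac{\Im m}{\Im h}=\int\frac{d\calB(\tau)}{|\tau-h|^2},\qquad c=\gamma\int\frac{u^2d\calA(u)}{(1+|u|)^2}>0 .
\]
By \eqref{eq:R} and \eqref{eq:sub}, $\Im h\ge c\,\Im m/(1+|m|)^2$, that is, $\sqrt{cP}\le1+|m|$. Choose $\varepsilon>0$ with $\calB([\xi-2\varepsilon,\xi+2\varepsilon])\le c/4$. If $|h-\xi|\le\varepsilon$, Cauchy-Schwarz on this interval gives $|m|\le\varepsilon^{-1}+\frac12\sqrt{cP}$. Thus $\sqrt{cP}\le2+2\varepsilon^{-1}$.
\end{proof}

\section{Size of the set of singular points}\label{sec:upper}

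The bounds in this section require no assumption on $\calB$.

\begin{theorem}\label{thm:upper}
Assume \textbf{C1}--\textbf{C3}.
\begin{itemize}
\item[(i)] For every $\gamma>0$ and every $\alpha\in[1/3,1)$, we have $\dim S_\gamma(\alpha)\le(3\alpha-1)/2$.
\item[(ii)] For every $\gamma>0$ outside a Lebesgue null set that depends only on $\calA$ and $\calB$, we have $\dim S_\gamma(\alpha)\le2\alpha-1$ for all $\alpha\in[1/2,1)$.
\end{itemize}
\end{theorem}

A point of small positive order forces $x_\gamma'$ to be small at nearby points of $\Omega_\gamma$, so we count the squares on which this happens. For (i) the count comes from integrating a rational function against $\sigma$. For (ii) it comes from averaging over $\gamma$, as in the proof of Sard's theorem. A drop in the dimension of a singular set for almost every value of a parameter is familiar from the obstacle problem \citep{frs2020}.

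\subsection{Squares on which $x_\gamma'$ is small}

Fix a bounded open interval $J$ with $\sigma(\R\setminus\bar J)>0$. For $r\in\{2^{-1},2^{-2},\dots\}$, an \emph{$r$-square} is a set
\[
Q=\{a+ib:\ \xi_Q\le a\le\xi_Q+r,\ r\le b\le2r\},\qquad \xi_Q\in J\cap r\mathbb Z .
\]
Its corner is $w_Q=\xi_Q+ir$. Call $Q$ \emph{$(\gamma,\delta)$-flat} if $|x_\gamma'(w)|\le\delta$ for some $w\in Q\cap\Omega_\gamma$. Let $N_\gamma(r,\delta)$ be the number of such $r$-squares.

\begin{lemma}\label{lem:flat}
There is an absolute constant $C_0$ such that, at every point $h$ of a $(\gamma,\delta)$-flat $r$-square,
\[
|x_\gamma'(h)|+r|x_\gamma''(h)|+r^2\gamma\int\frac{d\sigma(t)}{|t-h|^4}\le C_0\delta .
\]
\end{lemma}
\begin{proof}
Let $w=a+ib$ be as in the definition. Then
\[
\Re x_\gamma'(w)=\Big(1-\gamma\int\frac{d\sigma(t)}{|t-w|^2}\Big)+2b^2\gamma\int\frac{d\sigma(t)}{|t-w|^4},
\qquad
\Im x_\gamma'(w)=-2b\gamma\int\frac{(t-a)\,d\sigma(t)}{|t-w|^4}.
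\]
The term in parentheses is positive because $w\in\Omega_\gamma$. It follows that
\[
\gamma\int\frac{d\sigma(t)}{|t-w|^4}\le\frac{\delta}{2r^2},\qquad
\Big|\gamma\int\frac{(t-a)\,d\sigma(t)}{|t-w|^4}\Big|\le\frac{\delta}{2r}.
\]
Since $\big|(t-w)^{-3}-(t-a)|t-w|^{-4}\big|\le5b|t-w|^{-4}$, we get $|x_\gamma''(w)|\le C\delta/r$. For $h\in Q$ and real $t$ we have $|t-w|\le3|t-h|$. This bounds the integral in the statement and gives $|x_\gamma'''|\le C\delta/r^2$ on $Q$. Integrating twice from $w$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
There is a constant $C$, depending only on $J$, $\sigma$ and $\gamma$, such that
\[
N_\gamma(r,\delta)\le C\,\frac{\sqrt\delta}{r}\,\log^{3/2}\frac1r .
\]
\end{lemma}
\begin{proof}
Let $w_j=\xi_j+ir$, $1\le j\le N$, be the corners of the flat $r$-squares. Put $\Lambda=\log(1/r)$ and
\[
W(t)=\frac12\sum_{j=1}^N\Big(\frac1{t-w_j}+\frac1{t-\bar w_j}\Big).
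\]
The $\xi_j$ are distinct points of $J\cap r\mathbb Z$. Summing a harmonic series gives $|W|\le C\Lambda/r$ at all complex points at distance at least $r/2$ from the poles. This includes $\R$ and the circles $|t-w_j|=r/2$. Partial fractions and Cauchy's estimates on these circles yield, for real $t$,
\[
W(t)^3=\Re\sum_{j=1}^N\sum_{k=1}^3\frac{c_{jk}}{(t-w_j)^k},\qquad |c_{jk}|\le C\Lambda^3r^{k-3}.
\]
As $W^3=O(|t|^{-3})$ at infinity, $\sum_j\Re c_{j1}=0$. By Lemma \ref{lem:flat}, the integral $\gamma\int(t-w_j)^{-k-1}d\sigma(t)$ is $1+O(\delta)$ for $k=1$ and $O(\delta r^{1-k})$ for $k=2,3$. We differentiate the expansion and integrate it against $\gamma\sigma$. The main terms with $k=1$ cancel, and we obtain
\begin{equation}\label{eq:test}
\Big|\gamma\int W^2W'\,d\sigma\Big|\le CN\Lambda^3\delta r^{-2}.
\end{equation}
On the real line $-W'=P_1-P_2$, where
\[
P_1(t)=\sum_j\frac{(t-\xi_j)^2}{|t-w_j|^4},\qquad P_2(t)=\sum_j\frac{r^2}{|t-w_j|^4}.
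\]
Lemma \ref{lem:flat} gives $\gamma\int W^2P_2\,d\sigma\le CN\Lambda^2\delta r^{-2}$. Together with \eqref{eq:test}, this shows
\[
\gamma\int W^2P_1\,d\sigma\le CN\Lambda^3\delta r^{-2}.
\]
The integrand is now nonnegative. Fix a compact set $K\subset\R\setminus\bar J$ with $\sigma(K)>0$. For $t\in K$ the numbers $t-\xi_j$ all have the same sign, and their moduli are bounded above and below. Hence $|W(t)|\ge cN$ and $P_1(t)\ge cN$ on $K$. We conclude that $N^3\le CN\Lambda^3\delta r^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Fix a rational $\beta\in(\alpha,1)$. For $q\ge1$ write $y_q=2^{-q}$ and $\delta_q=y_q^{1-\beta}$, and let
\[
G_\gamma(J,\beta)=\{x\in\R: h_\gamma(x)\in J,\ |h_\gamma'(x+iy_q)|\ge\delta_q^{-1}\text{ for infinitely many }q\}.
\]
We first show that countably many of these sets cover $S_\gamma(\alpha)$, up to a countable set. Let $x\in S_\gamma(\alpha)$. By Lemma \ref{lem:compare}, $\xi=h_\gamma(x)$ is real. Then $\Phi(\xi)<\infty$, so $\sigma(\{\xi\})=0$, and $\xi$ lies in an interval $J$ with rational endpoints and $\sigma(\R\setminus\bar J)>0$. Since $h_\gamma$ is injective, we lose only countably many $x$ by assuming that $\xi$ is not an atom of $\calB$. Suppose $x\notin G_\gamma(J,\beta)$. Koebe's theorem (Lemma \ref{lem:classical}) gives $|h_\gamma'(x+iy)|\le Cy^{\beta-1}$ for small $y$, and so $\Im h_\gamma(x+iy)\le Cy^\beta$. By Lemma \ref{lem:compare},
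\[
F_\gamma([x-y,x+y])\le2y\,\Im m(x+iy)\le Cy^{1+\beta},
\]
which contradicts $\ord_\gamma(x)\le\alpha$.

It remains to estimate $\dim G_\gamma(J,\beta)$. Let $x$ belong to this set, and let $q$ be a large index for which the defining inequality holds. The point $w=h_\gamma(x+iy_q)$ is close to $h_\gamma(x)\in J$, so it lies in some $r$-square $Q$, and $Q$ is $(\gamma,\delta_q)$-flat. The Schwarz-Pick inequality gives
\begin{equation}\label{eq:range}
2r\ge\Im w\ge y_q/\delta_q .
\end{equation}
This leaves at most $q+1$ values of $r$, each with $\log(1/r)\le q+1$. By Lemma \ref{lem:flat}, $|x-\Re x_\gamma(w_Q)|\le2C_0\delta_qr$. In view of \eqref{eq:range}, the interval defined by this inequality can be covered by at most $C\delta_qr/y_q$ intervals of length $y_q$. We thus obtain, for each $q$, a family of at most
\begin{equation}\label{eq:M}
M_q(\gamma)=C\,\frac{\delta_q}{y_q}\sum_r rN_\gamma(r,\delta_q)
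\end{equation}
intervals of length $y_q$, where $r$ runs over the values allowed by \eqref{eq:range}. Every point of $G_\gamma(J,\beta)$ is covered by infinitely many of these families. Consequently, for $\theta>0$,
\begin{equation}\label{eq:HC}
\sum_qM_q(\gamma)y_q^\theta<\infty\quad\Longrightarrow\quad\dim G_\gamma(J,\beta)\le\theta .
\end{equation}

Lemma \ref{lem:count} gives $M_q(\gamma)\le Cq^{5/2}\delta_q^{3/2}/y_q=Cq^{5/2}y_q^{-(3\beta-1)/2}$. Hence $\dim G_\gamma(J,\beta)\le(3\beta-1)/2$, and (i) follows on letting $\beta\downarrow\alpha$.

For (ii), fix a compact interval $\Gamma\subset(0,\infty)$. By Lemma \ref{lem:flat}, $N_\gamma(r,\delta)$ is at most the number $\tilde N_\gamma(r,\delta)$ of $r$-squares with $|1-\gamma\Phi(w_Q)|\le C_0\delta$. The function $\Phi$ does not depend on $\gamma$. For each $Q$, the last inequality therefore holds on a subset of $\Gamma$ of Lebesgue measure at most $C\delta$, and so $\int_\Gamma\tilde N_\gamma(r,\delta)d\gamma\le C\delta/r$. Define $\tilde M_q$ by \eqref{eq:M} with $\tilde N_\gamma$ in place of $N_\gamma$. Then
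\[
\int_\Gamma\tilde M_q(\gamma)\,d\gamma\le Cq\,\delta_q^2/y_q=Cq\,y_q^{-(2\beta-1)} .
\]
If $\beta>1/2$ and $\theta>2\beta-1$, the series in \eqref{eq:HC} thus converges for almost every $\gamma\in\Gamma$. Take the union of the exceptional sets over all rational $\beta$ and $\theta$, and all $J$ and $\Gamma$ with rational endpoints. This null set does not depend on $\alpha$, and (ii) holds outside it.\qed

\section{Boundary points of prescribed order}\label{sec:example}

We now show that neither bound in Theorem \ref{thm:upper} can be lowered, for any $\alpha$ in the stated ranges.

\begin{theorem}\label{thm:example}
Let $\calA$ be compactly supported and different from the Dirac measure at $0$. Let $\gamma_*>0$, and let $\Gamma\subset(0,\infty)$ be a compact interval. There is a compactly supported probability measure $\calB$, with a continuous density and with $m_\calB$ bounded on $\Cp$, such that the following hold.
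\begin{itemize}
\item[(i)] For every $\alpha\in[1/3,1)$, the set $E_{\gamma_*}(\alpha)$ contains a Cantor set of dimension $(3\alpha-1)/2$.
\item[(ii)] For every $\gamma\in\Gamma$ and every $\alpha\in[1/2,1)$, the set $E_\gamma(\alpha)$ contains a Cantor set of dimension at least $2\alpha-1$.
\item[(iii)] Near each point $x_0$ of these Cantor sets, the corresponding distribution has a continuous density $f$, and $\max_{|x-x_0|\le\rho}f(x)=\rho^{\alpha+o(1)}$ as $\rho\downarrow0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:cov}
Let $\calB$ be the Dirac measure at $0$, and let $\gamma_*$ and $\Gamma$ be as above. There is a probability measure $\calA$ with a $C^1$ density, compactly supported in $(0,\infty)$, for which (i)--(iii) hold.
\end{theorem}

By Theorem \ref{thm:upper}, both examples have $\dim E_{\gamma_*}(\alpha)=(3\alpha-1)/2$ on $[1/3,1)$ and, for almost every $\gamma\in\Gamma$, $\dim E_\gamma(\alpha)=2\alpha-1$ on $[1/2,1)$. There is no conflict with Theorem 5.1 of \citet{li2024}, because the points $h_\gamma(x_0)$ in Theorem \ref{thm:example} belong to $\supp(\calB)$.

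We construct $\sigma$ first and recover $\calB$, or $\calA$, from it. The aim is to have $\Phi=1/\gamma$ on a large Cantor set, with the mass at distance about $r$ from each of its points contributing about $r^s$ to $\Phi$. The order is then $1/(1+s)$. For (i) this requires solving an infinite linear system for the masses. For (ii) the masses are explicit, and every level in an interval is reached by an intermediate value argument, as for a function of Weierstrass type.

\subsection{Construction of $\sigma$}

In this subsection and the next, $C$, $c$ and the constants implicit in $O(\cdot)$ are absolute, and $n_0$ is a sufficiently large absolute integer. Fix a smooth $\chi\ge0$ supported in $[3/4,5/4]$, normalized so that
\[
g(\zeta)=\int\frac{\chi(t)\,dt}{(t-\zeta)^2}\qquad\text{satisfies}\qquad g(0)=\frac12 .
\]
Then $g'(0)\in[4/5,4/3]$. Starting from a small number $\ell_{n_0}\le1$, to be chosen below, put
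\[
\ell_{n+1}=2^{-n}n^{-6}\ell_n,\qquad n\ge n_0 .
\]

\paragraph{The trees.} We use finitely many rooted trees, one of kind I and the others of kind II. The roots have generation $n_0$. A node $v$ of generation $n$ has a center $\xi_v\in\R$, a strength $\delta_v>0$ and a label in $\{1,\dots,n\}$. The roots have label $1$ and distinct positive integers as centers. The root of kind I has strength $1/\gamma_*$. The roots of kind II are chosen so that, for every $\gamma\in\Gamma$, one of them satisfies
\begin{equation}\label{eq:roots}
|\delta_v-1/\gamma|\le\delta_v/(20n_0).
\end{equation}
Finitely many suffice, by compactness. For a node $p$ of generation $n$ and label $k$, set
\[
(d_p,\delta_p^+)=
\begin{cases}
(2^{-k}n^{-2}\ell_n,\ 4^{-k}n^{-2}\delta_p)&\text{for kind I},\\
(n^{-1}\ell_n,\ 2^{-k}n^{-2}\delta_p)&\text{for kind II}.
\end{cases}
\]
The children of $p$ are centered at the points of $\xi_p+n\ell_{n+1}\mathbb Z$ in $[\xi_p-d_p,\xi_p+d_p]$. They all have strength $\delta_p^+$, and they receive the labels $1,\dots,n+1$ cyclically from left to right.

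For $v$ of generation $n$, let $I_v=[\xi_v-2\ell_n,\xi_v+2\ell_n]$, and let $\Delta_v\subset\mathbb C$ be the closed disc with center $\xi_v$ and radius $\ell_n/2$. For $p$ as above we have $n\ell_{n+1}\le d_p\le\ell_n/8$. The children $v$ of $p$ thus have disjoint intervals $I_v$, and
\begin{equation}\label{eq:nest}
I_v\subset[\xi_p-2d_p,\xi_p+2d_p]\subset[\xi_p-\ell_n/4,\xi_p+\ell_n/4],\qquad\Delta_v\subset\Delta_p .
\end{equation}

\paragraph{The masses.} A node $v$ of generation $n$ carries the measure
\[
d\sigma_v(t)=\delta_v\ell_n\Big[(a_v+b_v)\chi\Big(\frac{t-\xi_v}{\ell_n}\Big)+(a_v-b_v)\chi\Big(\frac{\xi_v-t}{\ell_n}\Big)\Big]dt .
\]
For kind II we take $(a_v,b_v)=(1,1/4)$. For kind I the coefficients will be determined in Lemma \ref{lem:tune}. Until then they are only required to be \emph{admissible}, which means $|a_v-1|\le1/4$ and $|b_v|\le1/4$.

We call $\int(t-h)^{-2}d\mu(t)$ the \emph{potential} of $\mu$. With $\zeta=(h-\xi_v)/\ell_n$, the potential of $\sigma_v$ is
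\[
\phi_v(h)=\delta_v\big[(a_v+b_v)g(\zeta)+(a_v-b_v)g(-\zeta)\big].
\]
In particular,
\begin{equation}\label{eq:own}
\phi_v(\xi_v)=a_v\delta_v,\qquad\phi_v'(\xi_v)=2g'(0)b_v\delta_v/\ell_n,\qquad\phi_v\ge c\delta_v\ \text{ on }\Delta_v\cap\R .
\end{equation}
The mass of $\sigma_v$ is comparable to $\delta_v\ell_n^2$. The sum of the corresponding quantities over the children of $v$ is at most $\frac12\delta_v\ell_n^2$. Hence $v$ and all its descendants together carry mass at most $C\delta_v\ell_n^2$, and this mass lies in $I_v$.

By \eqref{eq:nest}, the measures $\sigma_v$ in one tree have disjoint supports. The density of each generation therefore has $C^1$ norm at most $C$ times the largest strength in that generation, and these strengths decay geometrically. So the tree with root $v$ carries a $C^1$ density, supported in $I_v$, with Lipschitz constant at most $C\delta_v$. Let $\sigma^{\rm tr}$ be the sum of the $\sigma_v$ over all nodes of all trees.

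\paragraph{Normalization.} Put $\psi(t)=1/\mu_2$ for Theorem \ref{thm:example}, and $\psi(t)=t^{-2}$ for Theorem \ref{thm:cov}. Let $\nu$ be the multiple of $\chi(t/L)dt$ with $\int\psi\,d\nu=1$, and define
\begin{equation}\label{eq:sigma}
\sigma=\sigma^{\rm tr}+\Big(1-\int\psi\,d\sigma^{\rm tr}\Big)\nu,\qquad\text{so that}\qquad\int\psi\,d\sigma=1 .
\end{equation}
For Theorem \ref{thm:example} we take $L$ large, so that $\nu$ has mass $\mu_2$ and lies far from the trees. For Theorem \ref{thm:cov} we take $L$ small, so that $\nu$ has mass $O(L^2)$ and lies near $0$. The mass of $\sigma^{\rm tr}$ tends to $0$ with $\ell_{n_0}$. We can therefore choose $L$ and $\ell_{n_0}$ so that, for all admissible coefficients, $\int\psi\,d\sigma^{\rm tr}\le1/2$ and every root $v$ satisfies
\begin{equation}\label{eq:far}
\int_{\R\setminus I_v}\frac{d\sigma(t)}{|t-h|^{2+j}}\le n_0^{-2}\delta_v\ell_{n_0}^{-j},\qquad h\in\Delta_v,\quad j=0,1,2 .
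\end{equation}

\paragraph{Recovering the model.} In the case of Theorem \ref{thm:cov}, let $d\calA(t)=t^{-2}d\sigma(t)$. This is a probability measure with the stated properties, and $R(m_\calB(h))=R(-1/h)=m_\sigma(h)$.

In the case of Theorem \ref{thm:example}, $\calA$ has compact support, so $R$ is holomorphic near $0$, with $R(0)=0$ and $R'(0)=\mu_2$. Let $\Psi$ be its local inverse, defined on a disc $|w|<2\varepsilon_0$. By \eqref{eq:R}, if $\varepsilon_0$ is small, $\Im\Psi(w)$ equals $\Im w$ times a factor between $1/(2\mu_2)$ and $2/\mu_2$. Apply Lemma \ref{lem:lip} to each tree and to $\nu$. It shows that $m_\sigma$ is continuous on $\Cp\cup\R$, and that we may also require of $L$ and $\ell_{n_0}$ that $|m_\sigma|\le\varepsilon_0$ for all admissible coefficients. Then $\Psi\circ m_\sigma$ is a holomorphic self-map of $\Cp$, and $-iy\Psi(m_\sigma(iy))\to\sigma(\R)/\mu_2=1$. Thus
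\[
m_\calB=\Psi\circ m_\sigma
\]
defines a probability measure $\calB$. Its transform is bounded and continuous up to $\R$. Its density is continuous and comparable to that of $\sigma$, and so has compact support. In both cases, \eqref{eq:sigma} is the measure of Lemma \ref{lem:sigma}.

\subsection{Level sets of $\Phi$}

Let $U_v$ be the potential of what remains of $\sigma$ when the measures of all strict descendants of $v$ are removed. If $p$ is the parent of $v$, then
\begin{equation}\label{eq:U}
U_v=U_p+T_v+\phi_v,
\end{equation}
where $T_v$ is the potential of the siblings of $v$ and their descendants. For a root, \eqref{eq:U} holds with $U_p=0$ and with $T_v$ the potential of the restriction of $\sigma$ to $\R\setminus I_v$.

\begin{lemma}\label{lem:apriori}
Let the coefficients be admissible, and let $v$ have generation $n$. On $\Delta_v$, for $j=0,1,2$,
\[
|\phi_v^{(j)}|\le C\delta_v\ell_n^{-j},\qquad|T_v^{(j)}|\le Cn^{-2}\delta_v\ell_n^{-j},\qquad|U_v''|\le C\delta_v\ell_n^{-2}.
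\]
The same bounds hold if the kernels $(t-h)^{-2-j}$ in these integrals are replaced by their moduli.
\end{lemma}
\begin{proof}
The support of $\sigma_v$ is at distance at least $\ell_n/4$ from $\Delta_v$, which gives the first bound. For roots the second bound is \eqref{eq:far}. For other nodes, the $i$-th sibling on either side, together with its descendants, has mass at most $C\delta_v\ell_n^2$ and lies at distance at least $in\ell_n/2$ from $\Delta_v$. Summing over $i$ gives the second bound. Finally, $\delta_v\ell_n^{-2}$ is multiplied by at least $n^{10}$ on passing from $v$ to a child. The third bound follows by iterating \eqref{eq:U}, because the discs are nested.
\end{proof}

\begin{lemma}\label{lem:tune}
There are admissible coefficients such that every node $v$ of kind I satisfies
\begin{equation}\label{eq:tuned}
U_v(\xi_v)=1/\gamma_*-\delta_v^+,\qquad U_v'(\xi_v)=0 .
\end{equation}
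\end{lemma}
\begin{proof}
For each $v$ of kind I, with parent $p$, consider the equations
\begin{equation}\label{eq:system}
\begin{aligned}
\phi_v(\xi_v)&=\delta_v-\delta_v^+-T_v(\xi_v)-\big[U_p(\xi_v)-U_p(\xi_p)-U_p'(\xi_p)(\xi_v-\xi_p)\big],\\
\phi_v'(\xi_v)&=-T_v'(\xi_v)-\big[U_p'(\xi_v)-U_p'(\xi_p)\big].
\end{aligned}
\end{equation}
For the root the brackets are omitted. Since the root has strength $1/\gamma_*$ and $\delta_v=\delta_p^+$, these equations and \eqref{eq:U} imply \eqref{eq:tuned} by induction on the generation.

Let $p$ have generation $n$ and label $k$. By Lemma \ref{lem:apriori}, for any admissible coefficients the two brackets are bounded, respectively, by $C$ times
\begin{equation}\label{eq:brackets}
\delta_p\ell_n^{-2}d_p^2=n^{-2}\delta_v
\qquad\text{and}\qquad
\delta_p\ell_n^{-2}d_p=2^{k-n}n^{-6}\delta_v/\ell_{n+1}.
\end{equation}
The right-hand sides of \eqref{eq:system} are therefore $(1+O(n^{-2}))\delta_v$ and $O(n^{-2})\delta_v/\ell_{n+1}$, and the analogous estimates hold at the root. Given admissible coefficients, evaluate the right-hand sides, and use \eqref{eq:own} to solve for new coefficients on the left. The new values satisfy $a_v=1+O(n_0^{-2})$ and $b_v=O(n_0^{-2})$. This defines a self-map of the set of admissible families, which is complete in the supremum norm.

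Suppose that two admissible families differ by at most $\eta$. By \eqref{eq:sigma} and $\int\psi\,d\sigma^{\rm tr}\le1/2$, the corresponding measures differ by a signed measure whose variation is at most $4\eta\sigma$. Apart from the constant $\delta_v-\delta_v^+$, the right-hand sides of \eqref{eq:system} are linear in $\sigma$. The last assertion of Lemma \ref{lem:apriori} and \eqref{eq:brackets} then show that the images differ by at most $Cn_0^{-2}\eta$. The map is a contraction, and its fixed point solves \eqref{eq:system}.
\end{proof}

We fix these coefficients from now on.

\begin{lemma}\label{lem:slope}
Let $p$ be a node of either kind, of generation $n$. Then $|U_p'|\le C\delta_p/\ell_n$ on $\Delta_p$, and
\begin{equation}\label{eq:slope}
|U_p'(t)|\le Cn^{-4}\delta_p^+/\ell_{n+1},\qquad t\in[\xi_p-2d_p,\xi_p+2d_p].
\end{equation}
\end{lemma}
\begin{proof}
For kind I, both bounds follow from $U_p'(\xi_p)=0$, the bound on $U_p''$, and \eqref{eq:brackets}. For kind II and label $k$, we have $\delta_p^+/\ell_{n+1}=2^{n-k}n^4\delta_p/\ell_n$. The first bound follows by iterating \eqref{eq:U} and summing a geometric series, and it implies \eqref{eq:slope}.
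\end{proof}

Call a node $v$ of generation $n$ \emph{$\gamma$-good} if $|U_v(\xi_v)-1/\gamma|\le\delta_v/(10n)$. By \eqref{eq:tuned}, all nodes of kind I are $\gamma_*$-good. A root of kind II has $U_v(\xi_v)=(1+O(n_0^{-2}))\delta_v$. So \eqref{eq:roots} provides a $\gamma$-good root of kind II for every $\gamma\in\Gamma$.

\begin{lemma}\label{lem:good}
Let $p$ be a $\gamma$-good node of generation $n$ and label $k$, where $\gamma=\gamma_*$ if $p$ is of kind I. Then each of the labels $1,\dots,n+1$ is carried by at least $2^{n-k+1}$ children of $p$ that are $\gamma$-good.
\end{lemma}
\begin{proof}
As $n$ is large, it suffices to find $2^{n-k}n^2/20$ consecutive good children. A node of kind I has at least $d_p/(n\ell_{n+1})=2^{n-k}n^3$ children, all of them good.

Let $p$ be of kind II. Apply \eqref{eq:U} to $p$, and use \eqref{eq:own}, Lemma \ref{lem:apriori}, and \eqref{eq:slope} for the parent of $p$ if there is one. For real $t$ with $|t-\xi_p|\le d_p=\ell_n/n$, this gives
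\[
\frac{\ell_n}{\delta_p}U_p'(t)=\frac{g'(0)}2+O(n^{-1})\in\Big[\frac13,1\Big].
\]
On $|t-\xi_p|\le d_p/2$, the function $U_p$ thus takes every value within $\delta_p/(6n)$ of $U_p(\xi_p)$. Since $p$ is good and $\delta_p^+\le n^{-2}\delta_p$, there is a point $t_*$ in this interval with $U_p(t_*)=1/\gamma-\delta_p^+$. If a child $v$ satisfies $|\xi_v-t_*|\le2^{-k}n^{-3}\ell_n/20$, then \eqref{eq:U} and $\phi_v(\xi_v)=\delta_p^+=\delta_v$ give
\[
|U_v(\xi_v)-1/\gamma|\le|U_p(\xi_v)-U_p(t_*)|+|T_v(\xi_v)|
\le\frac{\delta_v}{20n}+\frac{C\delta_v}{n^2}\le\frac{\delta_v}{10(n+1)} .
\]
This window around $t_*$ lies in $[\xi_p-d_p,\xi_p+d_p]$, and the children are spaced $2^{-n}n^{-5}\ell_n$ apart. It therefore contains at least $2^{n-k}n^2/20$ of their centers.
\end{proof}

\subsection{Behavior of $F_\gamma$ along a branch}

A \emph{branch} is a sequence $(v_n)_{n\ge n_0}$ that starts at a root and in which each node is a child of the previous one. Its centers converge to a point $\xi$, and $|\xi-\xi_{v_n}|\le\ell_n/4$ by \eqref{eq:nest}. Note that
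\begin{equation}\label{eq:ell}
\ell_n=2^{-n^2/2+o(n^2)},\qquad\text{and hence}\qquad\ell_{n+1}=\ell_n^{1+o(1)} .
\end{equation}
Constants may now depend on $\gamma$ and on the model.

\begin{lemma}\label{lem:order}
Suppose that all nodes of a branch are $\gamma$-good, and that $\delta_n:=\delta_{v_n}=\ell_n^{s+o(1)}$ for some $s>0$. Put $\alpha=1/(1+s)$. Then $\gamma\Phi(\xi)=1$, the point $x_0=x_\gamma(\xi)$ belongs to $E_\gamma(\alpha)$, and Theorem \ref{thm:example}(iii) holds at $x_0$.
\end{lemma}
\begin{proof}
By monotone convergence, $U_{v_n}(\xi)\uparrow\Phi(\xi)$. Lemma \ref{lem:slope} gives $|U_{v_n}(\xi)-U_{v_n}(\xi_{v_n})|\le C\delta_n$, and so $\Phi(\xi)=1/\gamma$. In particular $\xi\in\partial\Omega_\gamma$. Moreover,
\begin{equation}\label{eq:tail}
0\le\Phi(\xi)-U_{v_n}(\xi)\le C\delta_n .
\end{equation}

We first locate the points $z_r=x_\gamma(\xi+ir)$. If $0<r\le\ell_n/4$, then $\xi+ir\in\Delta_{v_n}$, and Lemma \ref{lem:slope} gives $|U_{v_n}(\xi+ir)-U_{v_n}(\xi)|\le C\delta_n$. The function $\Phi-U_{v_n}$ is the potential of a positive measure, so its modulus at $\xi+ir$ is at most its value at $\xi$. With \eqref{eq:tail} we obtain
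\[
|x_\gamma'(\xi+ir)|=\gamma|\Phi(\xi)-\Phi(\xi+ir)|\le C\delta_n,\qquad0<r\le\ell_n/4,
\]
and hence $|z_r-x_0|\le Cr\delta_n$. On the other hand, \eqref{eq:ImX} and $\gamma\Phi(\xi)=1$ give
\[
\Im z_r=\gamma r\int\frac{r^2\,d\sigma(t)}{(t-\xi)^2((t-\xi)^2+r^2)} .
\]
If $r>\ell_{n+1}/4$, the contribution of $\sigma_{v_{n+1}}$ to the integral is at least $c\delta_{n+1}$. Choose $n$ with $\ell_{n+1}/4<r\le\ell_n/4$. Then
\[
cr\delta_{n+1}\le\Im z_r\le|z_r-x_0|\le Cr\delta_n,
\]
and both ends are $r^{1+s+o(1)}$ by \eqref{eq:ell}. Harnack's inequality (Lemma \ref{lem:classical}) now shows that every positive harmonic function $V$ on $\Cp$ satisfies
\begin{equation}\label{eq:harnack}
V(x_0+ir^{1+s})=r^{o(1)}V(z_r).
\end{equation}

We have $\Im h_\gamma(z_r)=r$. Also, $\Im m(z_r)=\Im m_\calB(\xi+ir)$ is comparable to $r$. Indeed, in the case of Theorem \ref{thm:example} it is comparable to $\Im m_\sigma(\xi+ir)=(1+o(1))r/\gamma$, and in the case of Theorem \ref{thm:cov} it equals $r/(\xi^2+r^2)$ with $\xi>0$. So \eqref{eq:harnack} yields
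\begin{equation}\label{eq:vertical}
\Im h_\gamma(x_0+iy)=y^{\alpha+o(1)},\qquad\Im m(x_0+iy)=y^{\alpha+o(1)} .
\end{equation}
By Lemma \ref{lem:tauber}, $x_0$ has order $\alpha$.

Next we prove (iii). In both cases $m_\calB$ is continuous up to $\R$ near $\xi$. By \eqref{eq:sub}, $F_\gamma$ has a continuous density $f$ near $x_0$, and Lemma \ref{lem:compare} gives $f\le C\,\Im h_\gamma$ there. By \eqref{eq:ImX}, $|1-x_\gamma'|<1$ on $\Omega_\gamma$. Thus $\Re h_\gamma'>0$, and $\Im h_\gamma$ increases along vertical lines. For $|x-x_0|\le\rho$, Harnack's inequality and \eqref{eq:vertical} give
\[
f(x)\le C\,\Im h_\gamma(x+i\rho)\le5C\,\Im h_\gamma(x_0+i\rho)=\rho^{\alpha+o(1)} .
\]
The matching lower bound on the maximum holds because $x_0$ has order $\alpha$.

It remains to show that $x_0$, which lies in $\supp(F_\gamma)$, is a limit of gaps. Write $p=v_n$ and $v=v_{n+1}$, and let $t_n=\xi_v+n\ell_{n+1}/2$. This point lies halfway between two points of the lattice that carries the children of $p$, and $|t_n-\xi_p|\le2d_p$. So $t_n\notin\supp(\sigma)$. Summing over the children as in Lemma \ref{lem:apriori}, and then using \eqref{eq:slope}, we get
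\[
\Phi(t_n)\le U_p(t_n)+Cn^{-2}\delta_v\le U_p(\xi)+C'n^{-2}\delta_v .
\]
By \eqref{eq:own}, $\Phi(\xi)\ge U_p(\xi)+c\delta_v$. For large $n$ we therefore have $\gamma\Phi<1$ on an interval around $t_n$. Then $h_\gamma$ is real, and $f=0$, on an interval around $x_\gamma(t_n)$. Since $x_\gamma(t_n)\to x_0$, we conclude that $x_0\in\partial\supp(F_\gamma)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:example} and \ref{thm:cov}}

The measure $\sigma$ was constructed without reference to $\alpha$. Given $\alpha$, let $s=1/\alpha-1$. For (i), take $\gamma=\gamma_*$, the root of kind I, and $\lambda=s/2$. For (ii), take any $\gamma\in\Gamma$, a $\gamma$-good root of kind II, and $\lambda=s$. In both cases $\lambda\in(0,1]$. Put $k_{n_0}=1$ and $k_n=\lceil\lambda n\rceil$ for $n>n_0$.

By Lemma \ref{lem:good}, there is a subtree of $\gamma$-good nodes, starting at this root, in which every node of generation $n$ has label $k_n$ and exactly $2^{n-k_n+1}$ children. The number $Z_n$ of its nodes of generation $n$, and their common strength $\delta_n$, satisfy
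\[
Z_n=2^{(1-\lambda)n^2/2+o(n^2)},\qquad\delta_n=2^{-sn^2/2+o(n^2)}=\ell_n^{s+o(1)} .
\]
The limit points of its branches form a Cantor set $K$. By Lemma \ref{lem:order}, $K\subset\partial\Omega_\gamma$, and $x_\gamma(K)$ is a Cantor subset of $E_\gamma(\alpha)$ on which (iii) holds.

Let $\xi\ne\xi'$ be points of $K$. The formula $x_\gamma(h)=h+\gamma\mu_1-\gamma\int(t-h)^{-1}d\sigma(t)$ extends to them by dominated convergence. Since $\gamma\Phi(\xi)=\gamma\Phi(\xi')=1$,
\[
\frac{x_\gamma(\xi)-x_\gamma(\xi')}{\xi-\xi'}
=1-\gamma\int\frac{d\sigma(t)}{(t-\xi)(t-\xi')}
=\frac\gamma2\int\Big(\frac1{t-\xi}-\frac1{t-\xi'}\Big)^2d\sigma(t).
\]
Suppose that the two branches first differ at generation $n$, and let $v$ be the node of that generation on the branch of $\xi$. Then $|\xi-\xi'|\ge\ell_n$. On $\supp(\sigma_v)$ we have $|t-\xi|\le2\ell_n$ and $|t-\xi'|\ge4\ell_n$. Keeping only $\sigma_v$ in the last integral, we find
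\[
|x_\gamma(\xi)-x_\gamma(\xi')|\ge\varepsilon_n:=c\,\delta_n\ell_n=2^{-(1+s)n^2/2+o(n^2)} .
\]

Give mass $1/Z_n$ to each node of generation $n$ in the subtree, and let $\mu$ be the image under $x_\gamma$ of the resulting probability measure on $K$. The sequence $\varepsilon_n$ is decreasing. If a Borel set $Y\subset\R$ has diameter in $[\varepsilon_{n+1},\varepsilon_n)$, all points of $K$ that are mapped into $Y$ therefore share their node of generation $n$. Hence
\[
\mu(Y)\le1/Z_n\le(\operatorname{diam}Y)^{(1-\lambda)/(1+s)+o(1)} .
\]
By Lemma \ref{lem:mass}, $\dim x_\gamma(K)\ge(1-\lambda)\alpha$. This is $(3\alpha-1)/2$ when $\lambda=s/2$, and $2\alpha-1$ when $\lambda=s$. Equality in (i) follows from Theorem \ref{thm:upper}.\qed

\begin{remark}
The proofs also apply to the free convolution of $\calB$ with the semicircular law of variance $\gamma$, which is the limit for deformed Wigner matrices. One takes $R(m)=m$, $\mu_1=0$, $\mu_2=1$ and $\sigma=\calB$. The inequality in Lemma \ref{lem:compare} is then immediate from \eqref{eq:sub}.
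\end{remark}

\begin{remark}
We do not determine the Hausdorff dimension of the exceptional set of aspect ratios in Theorem \ref{thm:upper}(ii), and we make no claim about orders $\alpha\ge1$.
\end{remark}

\appendix
\section{Technical lemmas}\label{app}

The first result goes back to \citet{biane1997}. In the form below it is a special case of Proposition 3.1 of \citet{hw2022}.

\begin{theorem}\label{thm:biane}
Let $\mu$ be a nonzero finite measure on $\R$, let $a\in\R$, and put $H(h)=h+a-m_\mu(h)$. The set $\Omega=\{h\in\Cp:\Im H(h)>0\}$ is the region above the graph of a continuous nonnegative function on $\R$. This function vanishes at $\xi$ if and only if $\int(t-\xi)^{-2}d\mu(t)\le1$. The map $H$ is a conformal bijection from $\Omega$ onto $\Cp$, and it extends to a homeomorphism from $\bar\Omega$ onto $\Cp\cup\R$.
\end{theorem}

The next lemma states the inequalities of Schwarz-Pick, Koebe and Harnack in the forms we use.

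\begin{lemma}\label{lem:classical}
If $h:\Cp\to\Cp$ is holomorphic, then $|h'(z)|\le\Im h(z)/\Im z$. If $h$ is also injective, then $|h'(x+iy')|\le C|h'(x+iy)|$ for $y/2\le y'\le y$, with $C$ absolute. If $V$ is positive and harmonic on $\Cp$, then $V(z_1)/V(z_2)\le|z_1-\bar z_2|^2/(\Im z_1\Im z_2)$.
\end{lemma}

\begin{lemma}[Mass distribution principle; {\citealp[Chapter 4]{falconer}}]\label{lem:mass}
Let $\mu$ be a probability measure carried by $E\subset\R$. If $\mu(Y)\le C(\operatorname{diam}Y)^\theta$ for all Borel sets $Y$ of small diameter, then $\dim E\ge\theta$.
\end{lemma}

\begin{lemma}\label{lem:lip}
Let $\mu$ have a density that is Lipschitz on $\R$ with constant $M$ and vanishes outside an interval of length $\ell$. Then $m_\mu$ extends continuously to $\Cp\cup\R$, and $|m_\mu|\le CM\ell$ with $C$ absolute.
\end{lemma}
\begin{proof}
By scaling we may assume that $M=1$ and that the density $q$ is supported in $[0,1]$. Integration by parts gives $m_\mu(z)=-\int_0^1q'(t)\log(t-z)\,dt$, which is continuous up to $\R$ and uniformly bounded for $|z|\le2$. For $|z|>2$ the bound is clear from the definition.
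\end{proof}

\begin{lemma}\label{lem:tauber}
Let $F$ be a probability measure and $0<\alpha<1$. If $\Im m_F(x_0+iy)=y^{\alpha+o(1)}$ as $y\downarrow0$, then $F([x_0-\rho,x_0+\rho])=\rho^{1+\alpha+o(1)}$ as $\rho\downarrow0$.
\end{lemma}
\begin{proof}
Write $G(\rho)=F([x_0-\rho,x_0+\rho])$. The upper bound follows from $G(\rho)\le2\rho\,\Im m_F(x_0+i\rho)$. Since $\alpha<1$, summing this bound over dyadic shells gives $\int_{|t-x_0|>\rho}(t-x_0)^{-2}dF(t)\le\rho^{\alpha-1+o(1)}$. Therefore
\[
\Im m_F(x_0+iy)\le G(\rho)/y+y\rho^{\alpha-1+o(1)} .
\]
Take $y=\rho^{1+\varepsilon}$ with $\varepsilon>0$. The left-hand side is $\rho^{\alpha+\alpha\varepsilon+o(1)}$. The last term is $\rho^{\alpha+\varepsilon+o(1)}$, which is negligible in comparison. Hence $G(\rho)\ge\rho^{(1+\varepsilon)(1+\alpha)+o(1)}$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ajanki et~al.(2017)]{aek2017}
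Ajanki, O., Erd\H{o}s, L., and Kr\"uger, T. (2017).
Singularities of solutions to quadratic vector equations on the complex upper half-plane.
\emph{Comm. Pure Appl. Math.}, 70:1672--1705.

\bibitem[Bao et~al.(2020)]{bes2020}
Bao, Z., Erd\H{o}s, L., and Schnelli, K. (2020).
On the support of the free additive convolution.
\emph{J. Anal. Math.}, 142:323--348.

\bibitem[Bercovici et~al.(2020)]{bwz2020}
Bercovici, H., Wang, J.-C., and Zhong, P. (2020).
Superconvergence and regularity of densities in free probability.
arXiv:2010.01248.

\bibitem[Biane(1997)]{biane1997}
Biane, P. (1997).
On the free convolution with a semi-circular distribution.
\emph{Indiana Univ. Math. J.}, 46:705--718.

\bibitem[Claeys et~al.(2018)]{cklw2018}
Claeys, T., Kuijlaars, A. B. J., Liechty, K., and Wang, D. (2018).
Propagation of singular behavior for Gaussian perturbations of random matrices.
\emph{Comm. Math. Phys.}, 362:1--54.

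\bibitem[Falconer(2003)]{falconer}
Falconer, K. (2003).
\emph{Fractal Geometry: Mathematical Foundations and Applications}. Second edition, Wiley.

\bibitem[Figalli et~al.(2020)]{frs2020}
Figalli, A., Ros-Oton, X., and Serra, J. (2020).
Generic regularity of free boundaries for the obstacle problem.
\emph{Publ. Math. IH\'ES}, 132:181--292.

\bibitem[Huang(2015)]{huang2015}
Huang, H.-W. (2015).
Supports of measures in a free additive convolution semigroup.
\emph{Int. Math. Res. Not.}; arXiv:1205.5542.

\bibitem[Huang and Wang(2022)]{hw2022}
Huang, H.-W. and Wang, J.-C. (2022).
Regularity results for free L\'evy processes.
\emph{Adv. Math.}, 402; arXiv:2203.00421.

\bibitem[Lee and Schnelli(2016)]{ls2016}
Lee, J. O. and Schnelli, K. (2016).
Extremal eigenvalues and eigenvectors of deformed Wigner matrices.
\emph{Probab. Theory Related Fields}, 164:165--241.

\bibitem[Li(2024)]{li2024}
Li, H. (2024).
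Analysis of the limiting spectral distribution of large random matrices of the Mar\v{c}enko-Pastur type.
arXiv:2408.10068.

\bibitem[Mar\v{c}enko and Pastur(1967)]{mp1967}
Mar\v{c}enko, V. A. and Pastur, L. A. (1967).
Distribution of eigenvalues for some sets of random matrices.
\emph{Math. USSR-Sb.}, 1:457--483.

\bibitem[Moreillon(2022)]{moreillon2022}
Moreillon, P. (2022).
Density of the free additive convolution of multi-cut measures.
arXiv:2209.15607.

\bibitem[Silverstein and Bai(1995)]{sb1995}
Silverstein, J. W. and Bai, Z. D. (1995).
On the empirical distribution of eigenvalues of a class of large dimensional random matrices.
\emph{J. Multivariate Anal.}, 54:175--192.

\bibitem[Silverstein and Choi(1995)]{sc1995}
Silverstein, J. W. and Choi, S.-I. (1995).
Analysis of the limiting spectral distribution of large dimensional random matrices.
\emph{J. Multivariate Anal.}, 54:295--309.

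\end{thebibliography}
\end{document}
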